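# Superlinear convergence of the directional proximal point method using fixed directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional proximal point method (DPPM) converges R-superlinearly on a strongly convex quadratic function when it cycles through directions that are conjugate with respect to the Hessian. This paper asks whether the directions can instead be fixed before the function is known, and how many are then needed. Let $m(n,\kappa)$ be the size of the smallest set of directions in $\mathbb R^n$ for which suitable proximal parameters give R-superlinear convergence for every Hessian of condition number at most $\kappa$. We prove that
$$\max\{n,\nu(\kappa)\}\le m(n,\kappa)\le n+\nu(\kappa),\qquad \nu(\kappa)=\frac{\pi}{2\arctan\kappa^{-1/2}}\sim\frac\pi2\sqrt\kappa .$$
The upper bound comes from an explicit set, which also works for non-quadratic convex functions. Below the lower bound, some quadratic function admits at best linear convergence, however the parameters and the order of the directions are chosen. With $O(n+\sqrt\kappa)$ directions, the number of sweeps in one superlinear cycle is polynomial in $n$ and $\kappa$.

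## 1 Introduction

Let $n\ge2$ and let $Q\in\mathbb R^{n\times n}$ be symmetric and positive definite. We denote by $\Gamma(Q)$ the class of convex $C^1$ functions $f:\mathbb R^n\to\mathbb R$ that have a minimizer $x^*$ at which $\nabla f$ is differentiable with derivative $Q$. Given unit directions $p_k$ and parameters $t_k>0$, the DPPM of Chung, Ho, and Hwang [1] computes
$$x^{k+1}=x^k+w_kp_k,\qquad w_k=\arg\min_{w\in\mathbb R}\ \frac{w^2}{2t_k}+f(x^k+wp_k).\tag{1}$$
In [1], the sign of $p_k$ is chosen to give descent and $w$ is non-negative. For convex $f$, this is the same update. We call $\{t_k\}$ a *schedule*. Convergence is R-superlinear if $\|x^k-x^*\|^{1/k}\to0$.

Section 5.2 of [1] obtains this rate for $f(x)=\frac12x^\top Qx$ by cycling through $n$ conjugate directions while $t_k$ grows geometrically. Conjugacy splits the problem into $n$ scalar problems, but it requires directions tailored to $Q$. It is natural to ask whether one set of directions can serve a whole class of functions. The parameters offer little freedom for this purpose, because an update (1) never moves uphill and never passes the minimizer on its line.

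We call a finite set of directions **$\kappa$-universal** if, for every $Q$ of condition number at most $\kappa$, some schedule makes the cyclic DPPM R-superlinear on $\frac12x^\top Qx$ from every initial point. Let $m(n,\kappa)$ be the smallest size of such a set, and put
$$\nu(\kappa)=\frac{\pi}{2\arctan\kappa^{-1/2}},\qquad\text{so that}\qquad \frac\pi2\sqrt\kappa\le\nu(\kappa)\le\frac\pi2\sqrt{\kappa+1}.$$

We obtain the following results.

- Universal sets exist, and $\max\{n,\nu(\kappa)\}\le m(n,\kappa)\le n+\nu(\kappa)$. The bounds differ by a factor of at most two, and they agree asymptotically when either $n$ or $\sqrt\kappa$ dominates. In the plane, $m(2,\kappa)=\lceil\nu(\kappa)\rceil$.
- The schedule depends only on $Q$, and it works for every $f\in\Gamma(Q)$ from every initial point. One infinite sequence of directions serves all condition numbers at once.
- The dependence of the schedule on $Q$ cannot be removed. With finitely many directions, each schedule succeeds only for a null set of Hessians.
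- A set of $2n-4+12\lceil\sqrt\kappa\rceil$ directions reduces the error, in each cycle of $O(n^2\kappa\log^2n\,\log(n\kappa))$ sweeps, by a factor tending to zero.

Section 2 discusses earlier work. Section 3 gives a condition under which a product of updates vanishes, and Section 4 relates this condition to convergence. Section 5 bounds $m(n,\kappa)$. Section 6 constructs cycles of polynomial length, and Section 7 concludes.

**Notation:**

- $\|x\|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $U_j=\operatorname{span}(e_1,\dots,e_j)$.
- $\langle x,y\rangle=x^\top Qy$ and $\|x\|_Q^2=\langle x,x\rangle$. Orthogonal complements $F^\perp$, projections $P_F$, and adjoints $A^\dagger$ refer to this inner product. The map $x\mapsto\langle v,x\rangle u$ is written $u\otimes v$.
- $\Lambda^r\mathbb R^n$ is the $r$th exterior power, with the induced inner product. For $\xi\in\Lambda^r\mathbb R^n$, we abbreviate $(\Lambda^rA)\xi$ to $A\xi$.
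- Directions are specified up to non-zero multiples. Rescaling $Q$ only rescales the schedule, so we express the bound on the condition number as $I\preceq Q\preceq\kappa I$.

## 2 Related works

A proximal term in the line search appears in the work of Iusem and Svaiter on steepest descent [2]. Hwang and Yueh [3] extended the DPPM to non-smooth convex functions. For fixed blocks of variables, Peng and Yin [4] found the optimal constant step-sizes for least squares with two orthonormal blocks. Their convergence factor is positive except in special cases, and their steps may exceed the exact minimization step, which (1) does not allow.

Finite termination by products of restricted matrices has been studied for consensus on graphs [5, 6]. Section 6 borrows the idea of Ko and Gao [5] of settling one coordinate and then excluding it from further updates. Those constructions choose the entries of stochastic matrices, whereas here each update has one scalar parameter.

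Invariant cones in exterior powers are a known obstruction to controllability. Building on San Martin and Tonelli [7], Castelani et al. [8] showed that a connected semigroup with non-empty interior in $SL(n,\mathbb R)$ is the whole group exactly when it preserves no proper cone in $\Lambda^r\mathbb R^n$ for $1\le r\le n-1$. Benoist [9] relates invariant cones to the signs of dominant eigenvalues. Section 3 adapts these ideas to singular products, with a direct proof. To our knowledge, the number $m(n,\kappa)$ has not been considered before.

We use two published results. The first is the equal-width case of the zone conjecture of Fejes Tóth.

**Proposition 1** (Jiang and Polyanskii [10]; Ortega-Moreno [11]). *For any Euclidean unit vectors $p_1,\dots,p_m\in\mathbb R^n$, there is a Euclidean unit vector $z$ with $|z^\top p_i|\ge\sin\frac{\pi}{2m}$ for all $i$.*

**Proposition 2** (Brudnyi and Ganzburg [12]). *Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $\mathcal E\subseteq\mathcal K$ have positive measure. Every real polynomial $g$ of degree at most $k$ satisfies*
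$$\sup_{\mathcal K}|g|\le\big(4d\,|\mathcal K|/|\mathcal E|\big)^k\sup_{\mathcal E}|g|.$$

## 3 Characterizing DPP-updates via projections

### 3.1 Terminating sets

For $f(x)=\frac12x^\top Qx$, the update (1) along a unit direction $p$ is the linear map
$$T_p(\omega)x=x-\omega\frac{\langle x,p\rangle}{\langle p,p\rangle}p,\qquad \omega=\frac{t\|p\|_Q^2}{1+t\|p\|_Q^2}.\tag{2}$$
As $t$ ranges over $(0,\infty)$, the relaxation factor $\omega$ ranges over $(0,1)$. We also allow the two limits, $T_p(0)=I$ and the exact line search $E_p=T_p(1)$.

Fix a finite set $\mathcal P$ of directions. A *product* is a finite composition of maps $T_p(\omega)$ with $p\in\mathcal P$ and $\omega\in[0,1]$. It is *exact* if all its relaxation factors equal one. The identity counts as an exact product.

Products are non-expansive in $\|\cdot\|_Q$, and the adjoint of a product is the same product in reverse order. Multiplying all relaxation factors by $\theta\in[0,1]$ joins any product continuously to the identity through products.

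We say that $\mathcal P$ is **terminating** for $Q$ if some product is zero. A conjugate basis is terminating, but conjugacy is not necessary. For example, three vectors in the plane with unit $Q$-norm and pairwise inner products $-\frac12$ satisfy $E_{p_1}T_{p_3}(\frac23)E_{p_2}=0$.

### 3.2 Reversals

A **reversal of order $r$** is an exact product $W$ such that $\Lambda^rW$ has a simple negative eigenvalue whose modulus exceeds that of all its other eigenvalues. Continuity of eigenvalues gives the following test.

(R) If $A$ is a limit of exact products and $\Lambda^rA$ has rank one and negative trace, then there is a reversal of order $r$.

For $\mathcal J\subseteq\mathcal P$, the powers of $\prod_{p\in\mathcal J}E_p$ converge to $P_{\mathcal J^\perp}$ [13]. These projections and their compositions are therefore limits of exact products.

We call $\mathcal P$ *connected* if it cannot be split into two non-empty classes that are conjugate to each other.

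**Lemma 3.** *Suppose that $\mathcal P$ spans $\mathbb R^n$ and is connected. Then no non-zero proper subspace of $\Lambda^r\mathbb R^n$ is invariant under all products.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *Suppose that $\mathcal P$ spans $\mathbb R^n$, is connected, and has reversals of all orders $1,\dots,n-1$. Then $\mathcal P$ is terminating.*

*Proof.* Let $A$ be a product of minimal rank $r$. Since $E_p$ is singular, $r\le n-1$. Suppose that $r\ge1$, and write $\Lambda^rA=\xi\otimes\zeta$ with $\xi,\zeta\neq0$. For any product $B$, the product $A^\dagger BA$ has rank at least $r$, so
$$\Lambda^r(A^\dagger BA)=\langle\xi,B\xi\rangle\,\zeta\otimes\zeta\ne0.$$
Joining $B$ to the identity shows that $\langle\xi,B\xi\rangle>0$. Since products are closed under composition and adjoints, any two elements of the orbit $\mathcal O=\{B\xi: B\text{ a product}\}$ have a positive inner product. By Lemma 3, $\mathcal O$ spans $\Lambda^r\mathbb R^n$.

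Let $W$ be a reversal of order $r$, with dominant eigenvalue $\lambda<0$. Then $\lambda^{-k}(\Lambda^rW)^k$ converges to a non-zero map $Z$. Choose $\eta,\eta'\in\mathcal O$ with $\langle\eta',Z\eta\rangle\ne0$. For large $k$, the numbers $\langle\eta',W^k\eta\rangle$ alternate in sign. This is impossible because $W^k\eta\in\mathcal O$. Hence $r=0$. ∎

## 4 Convergence analysis

### 4.1 Superlinear convergence

A zero product uses limiting parameter values. Approaching it with finite positive parameters gives superlinear convergence, even when $f$ is not quadratic.

**Theorem 5.** *Suppose that $\mathcal P$ is terminating for $Q$. Let $\{p_k\}$ be a sequence of unit directions in which each member of $\mathcal P$ recurs with bounded gaps. Then there are an integer $L$ and a schedule such that, for every $f\in\Gamma(Q)$ and every $x^0$,*
$$\|x^{(l+1)L}-x^*\|_Q\le\epsilon_l\,\|x^{lL}-x^*\|_Q\quad\text{for some sequence }\epsilon_l\to0,\tag{3}$$
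*and $\{x^k\}$ converges R-superlinearly to $x^*$.*

*If $\{p_k\}$ cycles through $\mathcal P$ and a zero product fits into $h$ sweeps, then one can take $L=(h+1)|\mathcal P|$.*

*Proof.* See Appendix B. ∎

### 4.2 An obstruction to superlinear convergence

Define
$$\mu=\min_{p,p'\in\mathcal P}\frac{|\langle p,p'\rangle|}{\|p\|_Q\|p'\|_Q}.$$
Thus $\mu>0$ means that no two directions are conjugate.

**Lemma 6.** *Suppose that $\mathcal P$ spans $\mathbb R^n$ and that $\mu>0$. Let $F\subseteq p^\perp$, for some $p\in\mathcal P$, be a subspace of dimension $r\ge1$, and let $\xi$ be a unit vector of $\Lambda^rF$. Suppose that $\langle\xi,W\xi\rangle\ge0$ for every exact product $W$.*

*Then there are $c>0$ and a non-empty open set $\Omega\subset\mathbb R^n$ such that*
$$\|Bx\|_Q\ge c\mu^k\quad\text{for all }x\in\Omega\text{ and all products }B\text{ of }k\text{ maps}.\tag{4}$$

*Proof.* See Appendix C. ∎

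Inequality (4) covers every order of the directions and every choice of parameters, including choices that depend on the iterates. It shows that, in the absence of conjugate pairs, a zero product is the only route to superlinear convergence.

**Corollary 7.** *Suppose that $\mathcal P$ spans $\mathbb R^n$ and that $\mu>0$. The following are equivalent:*

*(i) there are reversals of all orders $1,\dots,n-1$;*

*(ii) $\mathcal P$ is terminating;*

*(iii) each initial point has a schedule that makes the cyclic DPPM R-superlinear on $\frac12x^\top Qx$.*

*Proof.* Lemma 4 and Theorem 5 give (i)⇒(ii)⇒(iii). Suppose that there is no reversal of order $r$. Take $F=\mathcal J^\perp$, where $\mathcal J\subset\mathcal P$ consists of $n-r$ independent directions, and let $\xi$ be a unit vector of $\Lambda^rF$. For an exact product $W$, the map $\Lambda^r(WP_F)=W\xi\otimes\xi$ has trace $\langle\xi,W\xi\rangle$. By (R), this trace is non-negative. Lemma 6 then rules out (iii). ∎

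## 5 Number of directions

### 5.1 A universal set

The *fan* of size $N$ consists of the directions
$$a_s=\cos\frac{s\pi}{N}\,e_1+\sin\frac{s\pi}{N}\,e_2,\qquad s=0,\dots,N-1.$$
We also write $a_N=-a_0$. The next proof shows that a fan in a single coordinate plane produces reversals of every order.

**Proposition 8.** *Let $\mathcal P$ consist of the fan of size $N=\lfloor\nu(\kappa)\rfloor+1$ and, if $n\ge3$, the directions*
$$e_3,\ \dots,\ e_n,\qquad d=e_1+e_3+e_4+\dots+e_n.$$
*Then $\mathcal P$ is terminating for every $Q$ with $I\preceq Q\preceq\kappa I$.*

*Proof.* The set spans $\mathbb R^n$. We check the other two assumptions of Lemma 4.

*Connectedness.* Suppose that $\mathcal P$ is split into two mutually conjugate classes. Their spans meet only at zero, so each minimal linearly dependent subset lies in one class. Since $\nu(\kappa)\ge2$, we have $N\ge3$, and any three fan directions form such a subset. For $n\ge3$, so does $\{e_1,e_3,\dots,e_n,d\}$. As $e_1=a_0$, all directions lie in the same class.

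*Reversals.* Fix $2\le j\le n$ and let $K=\operatorname{span}(e_3,\dots,e_j)$, with $K=\{0\}$ if $j=2$. For $a\in U_2$, put $\tilde a=P_{K^\perp}a$. We have $\|\tilde a\|_Q=\min_{y\in K}\|a+y\|_Q$, and $a^\top y=0$ for $y\in K$. Therefore,
$$\|a\|^2\le\|\tilde a\|_Q^2\le\kappa\|a\|^2.\tag{5}$$
Let $\alpha=\pi/(2N)$. The inequality $N>\nu(\kappa)$ means that $\kappa\tan^2\alpha<1$. Polarization and (5) give, for $0\le s<N$,
$$\langle\tilde a_s,\tilde a_{s+1}\rangle=\tfrac14\|\tilde a_s+\tilde a_{s+1}\|_Q^2-\tfrac14\|\tilde a_s-\tilde a_{s+1}\|_Q^2\ge\cos^2\alpha-\kappa\sin^2\alpha>0.\tag{6}$$

The vectors $\tilde a_s$ lie in the plane $U_j\cap K^\perp$. Rotate them all by a right angle in this plane, with respect to $\langle\cdot,\cdot\rangle$, and normalize them. The resulting vectors $v_0,\dots,v_N$ satisfy $v_N=-v_0$ and $\langle v_s,v_{s+1}\rangle>0$. The projection onto $\{a_s,e_3,\dots,e_j\}^\perp$ is
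$$P_s=P_{U_j^\perp}+v_s\otimes v_s.$$
Consequently,
$$P_N\cdots P_1P_0=P_{U_j^\perp}-\gamma\,v_0\otimes v_0,\qquad\gamma=\prod_{s=0}^{N-1}\langle v_s,v_{s+1}\rangle>0.$$
This map is a limit of exact products. It has rank $r=n-j+1$, and its $r$th exterior power has trace $-\gamma$. By (R), there is a reversal of order $r$. As $j$ runs from $2$ to $n$, every order from $n-1$ to $1$ occurs. ∎

### 5.2 The lower bound

**Proposition 9.** *Suppose that $\mathcal P$ spans $\mathbb R^n$ and has $m<\nu(\kappa)$ members, and put $\alpha=\pi/(2m)$. Then there is a matrix $Q$ of condition number $\kappa$ for which (4) holds with*
$$\mu\ge\sin^2\alpha-\kappa^{-1}\cos^2\alpha>0.$$

*Proof.* Normalize the directions $p_1,\dots,p_m$ in the Euclidean norm. Choose $z$ by Proposition 1, and choose the signs of the directions so that $z^\top p_i\ge\sin\alpha$. Set $Q=I+(\kappa-1)zz^\top$. The component of $p_i$ that is Euclidean-orthogonal to $z$ has length at most $\cos\alpha$. Hence
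$$\langle p_i,p_j\rangle\ge\kappa\sin^2\alpha-\cos^2\alpha>0,$$
where the last inequality restates $m<\nu(\kappa)$. Since $\|p_i\|_Q^2\le\kappa$, the bound on $\mu$ follows.

Let $u_i=p_i/\|p_i\|_Q$. The Hodge star is an isometry that sends $u_i$ to a unit vector $\xi_i\in\Lambda^{n-1}(p_i^\perp)$. Thus $\langle\xi_i,\xi_j\rangle=\langle u_i,u_j\rangle>0$, and $\Lambda^{n-1}E_{p_i}=\xi_i\otimes\xi_i$. For every exact product $W$, the number $\langle\xi_1,W\xi_1\rangle$ is therefore a product of positive numbers. Lemma 6 applies with $F=p_1^\perp$. ∎

**Theorem 10.** *For all $n\ge2$ and $\kappa\ge1$,*
$$\max\{n,\nu(\kappa)\}\le m(n,\kappa)\le n+\nu(\kappa).$$
*Moreover, $m(2,\kappa)=\lceil\nu(\kappa)\rceil$.*

*Proof.* A universal set must span $\mathbb R^n$, because the iterates stay in $x^0+\operatorname{span}\mathcal P$. By Proposition 9, it must also have at least $\nu(\kappa)$ members. The set of Proposition 8 has at most $n+\lfloor\nu(\kappa)\rfloor$ members, and it is universal by Theorem 5.

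For $n=2$, take the fan of size $\lceil\nu(\kappa)\rceil$. The inner products in (6) are then non-negative. If one vanishes, the fan contains a conjugate basis. Otherwise the fan is connected, and the preceding construction gives a reversal of order one. In both cases the fan is terminating. ∎

### 5.3 Dependence on the Hessian

Since $\nu(\kappa)\to\infty$, no finite set serves all Hessians. A non-cyclic sequence does.

**Corollary 11.** *There is a sequence of directions in $\mathbb R^n$ with the following property. For every $Q\succ0$, some schedule makes the DPPM R-superlinear for all $f\in\Gamma(Q)$ and all initial points.*

*Proof.* List the union of the sets of Proposition 8 for $\kappa=1,2,\dots$ as $q_0,q_1,\dots$. Put $p_k=q_i$ when $2^i$ is the largest power of two dividing $k+1$. Each $q_i$ recurs with gap $2^{i+1}$, so Theorem 5 applies to every $Q$. ∎

**Corollary 12.** *Fix a schedule and a sequence of directions drawn from a finite set. The matrices $Q\succ0$ for which the DPPM is R-superlinear on $\frac12x^\top Qx$ from every initial point form a set of Lebesgue measure zero.*

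*Proof.* Let $A_k(Q)$ be the composition of the first $k$ updates. The set in question is the Borel set on which $\|A_k(Q)\|^{1/k}\to0$. By (2), the entries of
$$M_k(Q)=A_k(Q)\prod_{i<k}\frac{1+t_i\,p_i^\top Qp_i}{1+t_i}$$
are polynomials in $Q$ of degree at most $k$. Each scalar factor lies between $\min\{1,\lambda_{\min}(Q)\}$ and $\max\{1,\lambda_{\max}(Q)\}$.

Suppose that the set has positive measure. By Egorov's theorem, $\|M_k\|^{1/k}\to0$ uniformly on a bounded subset of positive measure. Proposition 2 extends this convergence to every ball of symmetric matrices. Hence $\|A_k(Q)\|^{1/k}\to0$ for all $Q\succ0$. The directions must then span $\mathbb R^n$, and Proposition 9 gives a contradiction for large $\kappa$. ∎

## 6 Algorithm and cycle length

Lemma 4 does not bound the length of the zero product. We now obtain a polynomial bound with a somewhat larger set. Let $\mathcal P'$ consist of the fan of size $12\lceil\sqrt\kappa\rceil$ and the directions $e_i$ and $e_1+e_i$ for $3\le i\le n$. This fan contains the directions $e_1$, $e_2$, and $e_1+e_2$.

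Fix any cyclic order on $\mathcal P'$. Directions that are not needed during a sweep receive $\omega=0$. Throughout this section, $I\preceq Q\preceq\kappa I$ and
$$\ell=1+\lceil\log_2n\rceil,\qquad\epsilon=2^{-13}\kappa^{-2}n^{-1/2},\qquad k_0=\lceil2\kappa\ell^2\ln(1/\epsilon)\rceil.$$

**Lemma 13.** *Let $\mathcal J\subset\mathcal P'$ be orthonormal in the Euclidean sense. Some product of $k_0$ sweeps, using only directions in $\mathcal J$, is within $\epsilon$ of $P_{\mathcal J^\perp}$ in the operator norm induced by $\|\cdot\|_Q$.*

*Proof.* See Appendix D. ∎

The next lemma uses these approximate projections to cancel one coordinate exactly.

**Lemma 14.** *For $2\le j\le n$ and $x\in U_j$, some product $B$ of at most $4k_0+2$ sweeps satisfies $Bx\in U_{j-1}$.*

*Proof.* We may assume that $\|x\|_Q=1$. All directions used below lie in $U_j$, so we regard all maps as acting on $U_j$.

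For a fan direction $a$, let $\Pi_a$ be the projection onto the line $U_j\cap\{a,e_3,\dots,e_j\}^\perp$, and put $\Pi=\Pi_{e_2}$. Then $\Pi y=y_1v$, where $v\in U_j$ has first coordinate $1$ and is conjugate to $e_2,\dots,e_j$. In particular, $\langle v,e_1\rangle=\|v\|_Q^2\ge1$.

*Making the first coordinate large.* We have $1=\sum_{i\le j}x_i\langle x,e_i\rangle$ and $\|x\|\le1$, so $|\langle x,e_i\rangle|\ge n^{-1/2}$ for some $i\le j$. Hence some $c\in\{e_1,e_1+e_2,\dots,e_1+e_j\}$ satisfies $|\langle x,c\rangle|\ge1/(2\sqrt n)$. Since $\|c\|_Q^2\le2\kappa$, the map $E_c$ changes the first coordinate of $x$ by at least $1/(4\kappa\sqrt n)$. One of the choices $B_1\in\{I,E_c\}$ therefore gives
$$|(B_1x)_1|\ge\frac1{8\kappa\sqrt n}.$$

*Passing to the $j$th coordinate.* Since $\langle v,e_1+e_j\rangle\ge1$, the map $E_{e_1+e_j}$ changes the $j$th coordinate of $v$ by at least $1/(2\kappa)$. One of the choices $B_2\in\{I,E_{e_1+e_j}\}$ gives $|(B_2v)_j|\ge1/(4\kappa)$. Thus $\sigma=(B_2\Pi B_1x)_j$ satisfies
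$$|\sigma|\ge\frac1{32\kappa^2\sqrt n}=256\,\epsilon.\tag{7}$$

*Changing the sign.* By (5), the map $a\mapsto\tilde a$ has singular values in $[1,\sqrt\kappa]$, so it stretches angles by a factor of at most $\sqrt\kappa$. The images of consecutive fan directions are thus at most $\pi/12$ apart. Choose fan directions $a$ and $a'$ whose image lines make oriented angles with $\tilde e_2$ within $\pi/24$ of $\pi/3$ and $2\pi/3$, respectively.

The ranges of $\Pi,\Pi_a,\Pi_{a'},\Pi$ then complete a half-turn in three turns of at most $5\pi/12$ each. Therefore,
$$\Pi\,\Pi_{a'}\Pi_a\Pi=-\gamma\,\Pi,\qquad\gamma\ge\cos^3(5\pi/12)>1/64.\tag{8}$$

Denote by a hat the approximation of a projection given by Lemma 13. Let $M(\theta)$ be the product $\widehat\Pi\,\widehat\Pi_{a'}\widehat\Pi_a$ with every relaxation factor multiplied by $\theta\in[0,1]$, and define
$$\phi(\theta)=\big(B_2M(\theta)\widehat\Pi B_1x\big)_j.$$
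All the maps are non-expansive, and $|y_j|\le\|y\|_Q$ for every $y$. Hence
$$|\phi(0)-\sigma|\le\epsilon,\qquad|\phi(1)+\gamma\sigma|\le4\epsilon.$$
By (7) and (8), $\phi(0)$ and $\phi(1)$ have opposite signs. At a zero $\theta$ of $\phi$, the product $B=B_2M(\theta)\widehat\Pi B_1$ has the required property. ∎

**Algorithm 1: Construction of a zero product**

**Input:** $Q$. Set $A=I$.

1. For $i=1,\dots,n$, perform Steps 2 and 3.
2. For $j=n,n-1,\dots,2$, apply Lemma 14 to $x=Ae_i\in U_j$, and replace $A$ by $BA$.
3. Replace $A$ by $E_{e_1}A$.

**Output:** the relaxation factors of $A$.

**Theorem 15.** *The set $\mathcal P'$ has $2n-4+12\lceil\sqrt\kappa\rceil$ members. For every $Q$ of condition number at most $\kappa$, it has a zero product of at most*
$$h=n^2(4k_0+2)=O\big(n^2\kappa\log^2n\,\log(n\kappa)\big)$$
*sweeps. Consequently, (3) holds for the cyclic DPPM with cycles of $h+1$ sweeps.*

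*Proof.* After Step 2, we have $Ae_i\in U_1$, so after Step 3, $Ae_i=0$. Later multiplications on the left preserve this equality. Thus the output is zero. Each value of $i$ takes at most $(n-1)(4k_0+2)+1$ sweeps. Theorem 5 gives the last assertion. ∎

Because $h$ depends only on $n$ and $\kappa$, the Hessian need not be known in advance. Suppose that cycle $l$ uses the parameters computed for an estimate $Q_l$ of condition number at most $\kappa$, and that $Q_l\to Q$. The update matrix $I-pp^\top Q/(t^{-1}+p^\top Qp)$ is locally Lipschitz in $Q\succ0$, uniformly in $t$. The matrices $B_l$ in Appendix B therefore still tend to zero, and the proof there is unchanged.

## 7 Conclusions

The DPPM does not need conjugate directions to converge superlinearly. Directions fixed in advance suffice for all Hessians of condition number at most $\kappa$, and the smallest number of them is $\Theta(n+\sqrt\kappa)$. In fixed dimension, this number is $\frac\pi2\sqrt\kappa+O(1)$.

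These results describe what the method can attain. The schedules still depend on the Hessian, and we do not propose them as a substitute for a direct solver. The exact value of $m(n,\kappa)$ for $n\ge3$ and the shortest possible cycle length remain open.

## Appendix A: Lemma 3

Let $u_1,\dots,u_m$ be the directions, scaled to unit $Q$-norm. Put $X_{ij}=u_i\otimes u_j$ and $g_{ij}=\langle u_i,u_j\rangle$. Let $\mathfrak g$ be the Lie algebra generated by the $X_{ii}$. Direct calculation gives
$$[X_{ii},X_{jj}]=g_{ij}(X_{ij}-X_{ji}),\qquad[X_{ii},X_{ij}-X_{ji}]=X_{ij}+X_{ji}-2g_{ij}X_{ii}.$$
Thus $X_{ij}\in\mathfrak g$ whenever $g_{ij}\ne0$. The identity $[X_{ij},X_{jl}]=X_{il}-g_{il}X_{jj}$ and connectedness extend this to all pairs $i,j$. Since the directions span $\mathbb R^n$, we obtain $\mathfrak g=\mathfrak{gl}(n,\mathbb R)$.

Suppose that a subspace of $\Lambda^r\mathbb R^n$ is invariant under all products. Differentiating $\Lambda^r(I-\omega X_{ii})$ at $\omega=0$ shows that it is invariant under the derived action of each $X_{ii}$, and hence under that of $\mathfrak g$. The representation of $\mathfrak{gl}(n,\mathbb R)$ on $\Lambda^r\mathbb R^n$ is irreducible, which proves the lemma. ∎

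## Appendix B: Theorem 5

*The schedule.* Divide the iterations into consecutive windows of equal length $M$, each containing every member of $\mathcal P$. Choose $h$ so that the directions of a zero product occur, in order, within any $h$ consecutive windows. The number of maps in the product is always such an $h$. In the cyclic case, the windows can be the sweeps.

Group the windows into cycles of $L=(h+1)M$ iterations, indexed by $l=0,1,\dots$. In the first window of each cycle, set $t_k=1$. In the other windows, assign the relaxation factors of the zero product to its directions, and assign $0$ to the remaining iterations. Then move each assigned factor into $(0,1)$, changing it by at most $1/(l+2)$, and obtain $t_k$ from (2).

Let $B_l$ be the composition of the linear maps (2) over cycle $l$. These maps are non-expansive, so
$$\|B_l\|_Q\le L/(l+2)\to0.$$

*Global convergence.* Assume that $x^*=0$. Then $f(x)-f(0)=\frac12\|x\|_Q^2+o(\|x\|^2)$. By convexity, the minimizer is unique and the level sets are bounded. From (1),
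$$f(x^{k+1})+\frac{w_k^2}{2t_k}\le f(x^k),\qquad\frac{w_k}{t_k}+p_k^\top\nabla f(x^{k+1})=0.\tag{9}$$
Hence the iterates are bounded. Along the first windows of the cycles, both $w_k$ and $p_k^\top\nabla f(x^{k+1})$ tend to zero. Uniform continuity of $\nabla f$ on bounded sets gives $p^\top\nabla f(x^{lL})\to0$ for every $p\in\mathcal P$.

A terminating set spans $\mathbb R^n$, because all products fix $\mathcal P^\perp$. Thus $\nabla f(x^{lL})\to0$, and so $x^{lL}\to0$. Since $f(x^k)$ is non-increasing, $x^k\to0$.

*The rate.* Monotonicity and the quadratic expansion of $f$ give
$$\|x^{k'}\|_Q\le2\|x^k\|_Q\quad\text{for all large }k\text{ and all }k'\ge k.\tag{10}$$
Substituting $\nabla f(x^{k+1})=Qx^{k+1}+o(\|x^k\|)$ into (9) yields
$$w_k\big(t_k^{-1}+\|p_k\|_Q^2\big)=-\langle p_k,x^k\rangle+o(\|x^k\|).$$
The coefficient of $w_k$ is at least $\lambda_{\min}(Q)$, whatever the value of $t_k$. Therefore $x^{k+1}=T_{p_k}(\omega_k)x^k+o(\|x^k\|)$. Composing $L$ such relations gives
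$$x^{(l+1)L}=B_lx^{lL}+o(\|x^{lL}\|),$$
which proves (3). Together, (3) and (10) imply that $\|x^k\|^{1/k}\to0$. ∎

## Appendix C: Lemma 6

Scale the directions to unit $Q$-norm, and let $D=\binom nr$.

*Exact products.* Let $V\subseteq u^\perp$ have dimension $r$, where $u\in\mathcal P$. For $u'\in\mathcal P$, the map $E_{u'}$ sends $V$ into $u'^\perp$. It multiplies $r$-dimensional volume in $V$ by
$$\big(1-\|P_Vu'\|_Q^2\big)^{1/2}\ge|\langle u,u'\rangle|\ge\mu.$$
By induction, $\|W\xi\|_Q\ge\mu^k$ for every exact product $W$ of at most $k$ maps.

*General products.* Diagonalizing $T_u(\omega)$ shows that
$$\Lambda^rT_u(\omega)=(1-\omega)I+\omega\Lambda^rE_u.$$
For a product $B$ of $k$ maps, it follows that $B\xi=\sum_ic_iW_i\xi$, where the $c_i$ are convex weights and the $W_i$ are exact products of at most $k$ maps. Write $c_iW_i\xi=b_i\eta_i$ with $b_i\ge0$ and $\eta_i=W_i\xi/\|W_i\xi\|_Q$. Then $\sum_ib_i\ge\mu^k$.

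Since $W_i^\dagger W_j$ is exact, the hypothesis gives $0\le\langle\eta_i,\eta_j\rangle\le1$. Hence
$$\|B\xi\|_Q^2\ge\sum_{i,j}b_ib_j\langle\eta_i,\eta_j\rangle^2=\operatorname{tr}\Big[\Big(\sum_ib_i\,\eta_i\otimes\eta_i\Big)^2\Big]\ge\frac1D\Big(\sum_ib_i\Big)^2\ge\frac{\mu^{2k}}D.$$
Take $y\in F$ with $\|y\|_Q=1$ and complete it to an orthonormal basis of $F$. Hadamard's inequality and non-expansiveness give
$$\|By\|_Q\ge\|B\xi\|_Q\ge D^{-1/2}\mu^k.\tag{11}$$

*An open set of initial points.* Write $\mathcal P=\{u_1,\dots,u_m\}$ and choose $u\in\mathcal P$ with $\langle y,u\rangle\ne0$. Since $\mu>0$, there is $\omega\in(0,1)$ such that $y'=T_u(\omega)y$ satisfies $\langle y',u_i\rangle\ne0$ for all $i$. The derivative at zero of the map
$$(\omega_1,\dots,\omega_m)\mapsto T_{u_m}(\omega_m)\cdots T_{u_1}(\omega_1)y'$$
has columns $-\langle y',u_i\rangle u_i$, so it is surjective. It remains surjective at nearby points of $(0,1)^m$. The image of $(0,1)^m$ therefore contains a non-empty open set $\Omega$.

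Each point of $\Omega$ is obtained from $y$ by a product of $m+1$ maps. Thus (11) gives (4) with $c=D^{-1/2}\mu^{m+1}$. ∎

## Appendix D: Lemma 13

This is a standard estimate, whose logarithmic factor goes back to Oswald [14]. Let $b_1,\dots,b_q$ be the members of $\mathcal J$ in their order within a sweep. Their Gram matrix $H=(\langle b_i,b_j\rangle)$ satisfies $I\preceq H\preceq\kappa I$. Let $C$ be the sweep with relaxation factors $\omega_i=H_{ii}/\kappa\le1$. It fixes $\mathcal J^\perp$ pointwise and preserves $\operatorname{span}\mathcal J$.

Let $H_-$ be the strictly lower triangular part of $H$. Repeated bisection of the index set writes $H_-$ as a sum of at most $\ell-1$ matrices, each made of submatrices of $H$ on disjoint rows and columns. Each has norm at most $\kappa$. Hence $\|\kappa I+H_-\|\le\kappa\ell$.

Take $x\in\operatorname{span}\mathcal J$ and put $g_i=\langle x,b_i\rangle$. If the $i$th update subtracts $s_ib_i$, then $(\kappa I+H_-)s=g$. That update decreases the squared $Q$-norm by $(2\kappa-H_{ii})s_i^2\ge\kappa s_i^2$. Also,
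$$\|x\|_Q^2=g^\top H^{-1}g\le\|g\|^2\le\kappa^2\ell^2\|s\|^2.$$
It follows that $\|Cx\|_Q^2\le\big(1-1/(\kappa\ell^2)\big)\|x\|_Q^2$. Therefore,
$$\|C^{k_0}-P_{\mathcal J^\perp}\|_Q\le e^{-k_0/(2\kappa\ell^2)}\le\epsilon.$$
∎
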